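\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of the Parameter Error Bound\\
for Incremental Transfer Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

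\begin{abstract}
We give a short, self-contained proof of the main result of Mukesh and
Chakraborty on transfer identification of a noise-free linear system with
inputs. That result bounds the relative error of an intermediate model by the
largest principal angle between two data subspaces. Our proof applies the true
system equation to a vector generated by the model, and needs neither principal
vectors nor a perturbation theorem. It is valid whenever the model exists and
the bound is defined, and it shows that one of the three terms in the bound
suffices. We also prove that the model exists at every step if the true and
similar parameter matrices differ by less than $2$ in spectral norm. An example
shows that this threshold is exact.
\end{abstract}

\section{Introduction}

A controller is often needed before the plant has produced enough data to
determine its model. Records from a similar plant can then supply the missing
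information. Such records enter a weighted least squares estimate in
\citet{xin}, and they are used to stabilize the target plant in \citet{li}.
\citet{mc}, abbreviated MC below, take a geometric route. They complete the span
of the observed data with directions from the similar system, and read a
state-space model from the completed subspace. Their main result
(MC, Theorem~9) bounds the relative error of this model in terms of the angle
between the completed subspace and that of the true system.

The only earlier argument for this bound that we know of is the one in MC,
which rests on their Lemmas~4--7. It counts the zero principal angles, aligns
two orthonormal bases by a singular value decomposition, estimates their
difference, applies a perturbation theorem for linear equations, and then
removes the dependence on the bases. \citet{jin} also use aligned bases, to
bound the error of the subspace predictor.

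Angles and parameters can be compared directly when the subspaces are graphs of
matrices. If $\theta$ is the largest principal angle between the graphs of $F$
and $G$, then, in spectral norm,
\begin{equation}\label{eq:gap}
\norm{G-F}\le\sqrt{1+\norm{F}^2}\,\sqrt{1+\norm{G}^2}\,\sin\theta .
\end{equation}
This inequality is known. It appears for data-driven models in
\citet[Theorem~1]{padoan}, and the projection argument by which we reprove it
is classical in the theory of the gap between operators
\citep[Chapter~IV, \S2]{kato}.

In this article, we observe that the two square roots in \eqref{eq:gap} account
for the constants in the bound of MC. The first equals their condition number,
and the second is controlled by a single data vector. We prove the following
for noise-free systems with at least one input:
\begin{enumerate}[label=(\roman*),nosep]
\item The bound of MC holds whenever the intermediate model exists and the bound
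is defined. Two of its three terms can be deleted, and the third can be reduced
(Theorem~\ref{thm:main}).
\item The intermediate model exists and is unique if the two parameter matrices
differ by less than $2$ in spectral norm (Theorem~\ref{thm:exist}).
\item If the two system subspaces are not partially orthogonal, the angle in the
bound never increases. The chordal distance to the true subspace decreases
strictly whenever the completed subspace changes (Theorem~\ref{thm:mono}).
\end{enumerate}
Item (i) is the purpose of the article, and its proof does not use (ii) or
(iii). We include those two because the corresponding statements in MC need
correction. Section~\ref{sec:examples} shows that their existence theorem needs
a restriction such as the one in (ii), and that the angle need not decrease
strictly. It also gives a counterexample to their Lemma~6, so the new proof
closes a gap in the original one.

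\section{Problem Setup}

We write $\norm{\cdot}$ for the Euclidean and spectral norms, $\norm{\cdot}_F$
for the Frobenius norm, and $\kappa_2(Z)=\norm{Z}\norm{Z^{-1}}$. The orthogonal
projector onto a subspace $\cA$ is $P_{\cA}$. Tuples of vectors stand for
stacked columns.

\subsection{Systems and data}

Let $n,m\ge1$ and $\Lambda:=n+m$. A system $x(k+1)=Ax(k)+Bu(k)$ with $n$ states
and $m$ inputs has the parameter matrix $\Theta=[A\;\,B]\in\R^{n\times\Lambda}$.
Its transitions $(x(k),u(k),x(k+1))$ form the graph
\[
\cG(\Theta):=\{(z,\Theta z): z\in\R^{\Lambda}\}\subseteq\R^{\Lambda+n}.
\]
Let $\Theta_T$ and $\Theta_S$ be the parameters of the true and the similar
system, and put $\cT:=\cG(\Theta_T)$ and $\cS:=\cG(\Theta_S)$. These are the
spans of fully informative data from the two systems, denoted $\cT_\Omega$ and
$\cS$ in MC.

Along a trajectory of the true system, let $h_k:=(x(k-1),u(k-1),x(k))\in\cT$.
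For $i\ge0$, let $\cT_i:=\operatorname{span}\{h_1,\dots,h_i\}$ and
$r_i:=\dim\cT_i$. The completed subspace of MC is the orthogonal sum
\begin{equation}\label{eq:H}
\cH_i:=\cT_i\oplus\cN_i,\qquad \cN_i:=\cS\cap\cT_i^\perp .
\end{equation}

\begin{assumption}[MC, Assumption~2]\label{ass}
The subspaces $\cS$ and $\cT$ are not partially orthogonal, that is,
$\cS^\perp\cap\cT=\{0\}$.
\end{assumption}

MC also assume that $\norm{\Theta_T-\Theta_S}_F\le\delta$ for an unspecified
small $\delta$, and that all systems within this distance of $\Theta_S$ are
controllable. Our proof of the bound needs neither condition.

\subsection{Preliminaries and problem formulation}

\begin{definition}[Distances]
Let $\cA,\cB$ be subspaces of equal dimension. Their largest principal angle
$d(\cA,\cB)\in[0,\pi/2]$ is the largest angle that a unit vector of $\cA$ makes
with $\cB$. This angle and the chordal distance $d_c$ are given by
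\[
\sin d(\cA,\cB)=\norm{(I-P_{\cB})P_{\cA}},\qquad
d_c(\cA,\cB):=\norm{(I-P_{\cB})P_{\cA}}_F .
\]
\end{definition}

The order of the arguments of $d$ is immaterial, since $\cos d$ is the smallest
singular value of the square matrix $Q_{\cB}^\top Q_{\cA}$ formed from
orthonormal bases.

\begin{definition}[Intermediate model]
A matrix $\Theta_i=[A_i\;\,B_i]$ is the \emph{model at step $i$} if
$\cH_i=\cG(\Theta_i)$.
\end{definition}

When $\dim\cH_i=\Lambda$, this says exactly that a basis of $\cH_i$, split into
row blocks $X_i^-,U_i^-,X_i^+$, satisfies $X_i^+=A_iX_i^-+B_iU_i^-$. That
equation defines the model to which Theorem~9 of MC refers.

Let $Z\in\R^{\Lambda\times\Lambda}$ consist of the first $\Lambda$ rows of any
orthonormal basis matrix of $\cT$, and put $\nu_1:=\norm{Z}_F$. Write
$h_1/\norm{h_1}=(h_a,h_b)$ with $h_a\in\R^\Lambda$ and $h_b\in\R^n$. The bound
below is defined only if $h_b\neq0$, that is, $x(1)\neq0$.

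\begin{problem}[MC, Theorem~9]
For $1\le i\le\Lambda$ and $r_i=i$, show that the model at step $i$ satisfies
\begin{equation}\label{eq:MC}
\frac{\norm{\Theta_i-\Theta_T}_F}{\norm{\Theta_i}_F}
\le\gamma\,\kappa_2(Z)\left(\frac1{\nu_1}+\frac1{\norm{h_b}}
+\frac{\gamma}{\nu_1\norm{h_b}}\right),
\qquad \gamma:=2\sqrt{\Lambda-i}\,\sin\frac{d(\cH_i,\cT)}2 .
\end{equation}
\end{problem}

\section{Properties of the Incremental Subspaces}

We first recall the dimension count of MC (their Theorem~1), with its proof.

\begin{lemma}[Dimension]\label{lem:dim}
Under Assumption~\ref{ass}, $\dim\cH_i=\Lambda$ for all $i$. In particular,
$\cH_i=\cT$ if $r_i=\Lambda$.
\end{lemma}

\begin{proof}
The sum $\cN_i^\perp=\cS^\perp+\cT_i$ is direct, so it has dimension $n+r_i$.
Hence $\dim\cN_i=\Lambda-r_i$, and \eqref{eq:H} gives both claims.
\end{proof}

The next result describes the effect of additional data. It replaces Theorem~5
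of MC.

\begin{theorem}[Monotonicity]\label{thm:mono}
Let Assumption~\ref{ass} hold and let $i<j$. Then
\begin{enumerate}[label=(\roman*),nosep]
\item $d(\cH_j,\cT)\le d(\cH_i,\cT)$;
\item $d_c(\cH_j,\cT)<d_c(\cH_i,\cT)$ if $\cH_j\neq\cH_i$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $R:=I-P_{\cT}$. Since $R$ vanishes on $\cT_i$, we have
$RP_{\cH_i}=RP_{\cN_i}$. The inclusion $\cN_j\subseteq\cN_i$ now gives (i).

For (ii), write $\cN_i=\cN_j\oplus\cW$ as an orthogonal sum. Then
$d_c(\cH_i,\cT)^2-d_c(\cH_j,\cT)^2=\norm{RP_{\cW}}_F^2$. If this number is zero,
then
\[
\cW\subseteq\cT\cap\cN_j^\perp=\cT\cap(\cS^\perp+\cT_j)=\cT_j .
\]
Thus $\cH_i=\cT_i+\cW+\cN_j\subseteq\cH_j$, and equality follows from
Lemma~\ref{lem:dim}.
\end{proof}

\section{From Subspaces to State-Space Models}

A subspace of dimension $\Lambda$ need not be a graph. The following theorem
shows that any $\delta<2$ is small enough to exclude this possibility for
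$\cH_i$.

\begin{theorem}[Existence and uniqueness of $\Theta_i$]\label{thm:exist}
If $\norm{\Theta_T-\Theta_S}<2$, then Assumption~\ref{ass} holds and there is
exactly one model at each step.
\end{theorem}

\begin{proof}
For $z\neq0$, polarization gives
\begin{equation}\label{eq:pos}
\big\langle(z,\Theta_Tz),(z,\Theta_Sz)\big\rangle
=\norm{z}^2+\tfrac14\norm{(\Theta_T+\Theta_S)z}^2
-\tfrac14\norm{(\Theta_T-\Theta_S)z}^2>0 .
\end{equation}
Hence no nonzero vector of $\cT$ is orthogonal to $\cS$, which is
Assumption~\ref{ass}.

A vector of $\cH_i$ whose first $\Lambda$ entries vanish is the difference of
some $(z,\Theta_Tz)\in\cT_i$ and $(z,\Theta_Sz)\in\cN_i$. These two vectors are
orthogonal, so $z=0$ by \eqref{eq:pos}. The projection of $\cH_i$ onto the first
$\Lambda$ coordinates is therefore injective, and it is bijective by
Lemma~\ref{lem:dim}. Its inverse is $z\mapsto(z,\Theta_iz)$ for a unique matrix
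$\Theta_i$.
\end{proof}

\section{Convergence of the Parameters}

We now prove the main result. No restriction is placed on $r_i$ or on the
distance between the two systems.

\begin{theorem}[Identification error]\label{thm:main}
Let $n,m,i\ge1$ and $x(1)\neq0$, and suppose that $\Theta_i$ is the model at
step $i$. Then $\Theta_i\neq0$ and
\begin{equation}\label{eq:main}
\frac{\norm{\Theta_i-\Theta_T}_F}{\norm{\Theta_i}}
\le\sqrt{\min\{n,\Lambda-r_i\}}\;
\frac{\kappa_2(Z)}{\norm{h_b}}\,\sin d(\cH_i,\cT).
\end{equation}
In particular, \eqref{eq:MC} holds when $r_i=i$.
\end{theorem}

\begin{proof}
Put $E:=\Theta_i-\Theta_T$, $L:=[-\Theta_T\;\,I_n]$ and $\theta:=d(\cH_i,\cT)$.

The basis of $\cT$ has row blocks $Z$ and $\Theta_TZ$. It is orthonormal, so
$Z^\top(I+\Theta_T^\top\Theta_T)Z=I$, that is,
$(ZZ^\top)^{-1}=I+\Theta_T^\top\Theta_T$. The smallest eigenvalue of this matrix
is $1$, because $\Theta_T$ has more columns than rows. Hence
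$\kappa_2(Z)=\sqrt{1+\norm{\Theta_T}^2}=\norm{L}$.

For a unit vector $z$, let $v:=(z,\Theta_iz)\in\cH_i$. Since $Ez=Lv$ and $L$
vanishes on $\cT$,
\[
\norm{Ez}=\norm{L(I-P_{\cT})v}\le\norm{L}\,\norm{v}\sin\theta
\le\kappa_2(Z)\sqrt{1+\norm{\Theta_i}^2}\,\sin\theta .
\]
The unit vector $(h_a,h_b)$ lies in $\cH_i$, so $h_b=\Theta_ih_a$. Therefore
$\Theta_i\ne0$ and
\[
(1+\norm{\Theta_i}^2)\norm{h_b}^2
\le\norm{\Theta_i}^2\big(\norm{h_a}^2+\norm{h_b}^2\big)=\norm{\Theta_i}^2 .
\]
The last two displays give
\begin{equation}\label{eq:spec}
\frac{\norm{E}}{\norm{\Theta_i}}\le\frac{\kappa_2(Z)}{\norm{h_b}}\,\sin\theta .
\end{equation}
Both graphs contain $\cT_i$, so $E$ vanishes on the $r_i$-dimensional space
$\{z:(z,\Theta_Tz)\in\cT_i\}$. Thus $\rank E\le\min\{n,\Lambda-r_i\}$, and
$\norm{E}_F\le\sqrt{\rank E}\,\norm{E}$ yields \eqref{eq:main}.

Finally, $\norm{\Theta_i}\le\norm{\Theta_i}_F$ and
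$\sin\theta\le2\sin(\theta/2)$. For $r_i=i$, the left side of \eqref{eq:MC} is
therefore at most $\gamma\kappa_2(Z)/\norm{h_b}$, which is the second of the
three nonnegative terms on its right side.
\end{proof}

The factor $\kappa_2(Z)/\norm{h_b}$ does not depend on $i$. Suppose that
$\norm{\Theta_T-\Theta_S}<2$ and $x(1)\ne0$. Then \eqref{eq:main} applies at
every step $i\ge1$ by Theorem~\ref{thm:exist}. Its right side is nonincreasing
by Theorem~\ref{thm:mono}, and it is zero once $r_i=\Lambda$.

\begin{remark}[Deviation from the similar system]
The proof of \eqref{eq:spec} uses $h_1\in\cH_i$ but not $h_1\in\cT$. We may
therefore replace $\Theta_T$ by $\Theta_S$, and use $\cN_i$, of dimension
$\Lambda-r_i$, in the rank count. Let $Z_S$ be the analogue of $Z$ for $\cS$.
Under the hypotheses of Theorem~\ref{thm:main}, we obtain
\[
\frac{\norm{\Theta_i-\Theta_S}_F}{\norm{\Theta_i}}
\le\sqrt{\min\{n,r_i\}}\;\frac{\kappa_2(Z_S)}{\norm{h_b}}\,\sin d(\cH_i,\cS).
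\]
For $r_i=i$, the right side is at most the second term in Theorem~10 of MC, so
that bound follows as well.
\end{remark}

\section{Illustrative Examples}\label{sec:examples}

The examples below show the limits of the theorems and justify the corrections
mentioned in the introduction.

\subsection{Loss of the model at distance $2$}

Let $n=m=1$, $\Theta_T=[1\;\,3]$ and $\Theta_S=[-1\;\,3]$. Every system within
distance $2$ of $\Theta_S$ is controllable. Assumption~\ref{ass} holds, because
$\cS^\perp$ is spanned by $(1,-3,1)\notin\cT$. Take $x(0)=1$, $u(0)=0$ and
$u(1)=1$, so that $r_1=1$ and $r_2=2$. Then $h_1=(1,0,1)$, and $\cN_1$ is spanned
by $(1,0,-1)$. Hence $(0,0,1)\in\cH_1$, and there is no model at step~$1$.

The strict inequality in Theorem~\ref{thm:exist} therefore cannot be relaxed,
and Theorem~8 of MC fails for $\delta=2$. Nor can \eqref{eq:MC} be extended to
this case by their pseudoinverse formula for $\Theta_i$. For the basis just
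found, that formula returns
\[
\begin{bmatrix}1&-1\end{bmatrix}
\begin{bmatrix}1&1\\0&0\end{bmatrix}^{\dagger}
=\begin{bmatrix}0&0\end{bmatrix},
\]
for which the relative error is infinite while the right side of \eqref{eq:MC}
is finite.

\subsection{Systems with diagonal input matrices}

Let $n=m=2$, $\Theta_T=[0\;\,\diag(b_1,b_2)]$ and
$\Theta_S=[0\;\,\diag(c_1,c_2)]$, with all $b_k,c_k>0$. Start at $x(0)=0$ and
apply the inputs $e_1,0,e_2,0$, where $e_1,e_2$ is the standard basis of $\R^2$.
The data
\[
h_1=(0,e_1,b_1e_1),\quad h_2=(b_1e_1,0,0),\quad
h_3=(0,e_2,b_2e_2),\quad h_4=(b_2e_2,0,0)
\]
are independent, and \eqref{eq:H} gives $\Theta_1=[0\;\,\diag(b_1,c_2)]$. In the
three cases below, the closeness, controllability and non-orthogonality
assumptions of MC hold with $\delta=0.15$.

\paragraph{Equality in \eqref{eq:spec}.}
Take $b_1=c_1=c_2=1$ and $b_2=1.1$. At step $1$,
\[
\norm{\Theta_1}=1,\quad \kappa_2(Z)=\sqrt{1+b_2^2},\quad
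\norm{h_b}=\frac1{\sqrt2},\quad \sin\theta=\frac{b_2-1}{\sqrt{2(1+b_2^2)}} .
\]
Both sides of \eqref{eq:spec} equal $b_2-1$, so the constant in this spectral
norm estimate is optimal.

\paragraph{The angle need not decrease strictly.}
Take $b_1=b_2=1$ and $c_1=c_2=1.1$. The subspaces $\cH_0=\cS$, $\cH_1$ and $\cT$
are distinct, but
\[
d(\cS,\cT)=d(\cH_1,\cT)=\arctan(1.1)-\pi/4 .
\]
Starting instead at $x(0)=e_2$ with the inputs $0,e_1,0,e_2$ gives the same tie
between the distinct subspaces $\cH_1$ and $\cH_2$. Thus both strict
inequalities in Theorem~5 of MC can fail.

\paragraph{The intermediate estimate of MC.}
Their Lemma~6 asserts that the left side of \eqref{eq:MC} is at most
\begin{equation}\label{eq:L6}
\kappa_2(Z)\left(\frac{n_1}{\nu_1}+\frac{n_2}{\nu_2}
+\frac{n_1n_2}{\nu_1\nu_2}\right).
\end{equation}
Here $\cH_i$ and $\cT$ are given bases of paired principal vectors. The numbers
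$n_1$ and $n_2$ are the Frobenius norms of the first $\Lambda$ and the last $n$
rows of the difference of these bases. The number $\nu_2$ is the Frobenius norm
of the last $n$ rows of the basis of $\cH_i$.

Take $b_1=c_1=1$, $b_2=10$, $c_2=10.1$ and $i=1$. Three pairs of principal
vectors coincide, and they span the same space as $(e_1,0,0)$, $(e_2,0,0)$ and
$(0,e_1,e_1)$. The fourth pair is $(0,e_2,10e_2)/\sqrt{101}$ and
$(0,e_2,10.1e_2)/\sqrt{103.01}$. Hence
\[
n_1<10^{-3},\quad n_2<10^{-4},\quad \nu_1>1.5,\quad \nu_2>1.2,\quad
\kappa_2(Z)=\sqrt{101}<10.05 .
\]
So \eqref{eq:L6} is below $0.0076$, whereas the relative error is
$0.1/\sqrt{103.01}>0.0098$. The lemma is false as stated, although the bound
\eqref{eq:MC} deduced from it is true by Theorem~\ref{thm:main}.

\section{Conclusion and Future Work}

For noise-free systems with inputs, the error bound of Mukesh and Chakraborty
follows from a formula for the condition number, one projection, one data vector
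and a rank count. The argument yields a smaller bound and applies whenever the
model exists and $x(1)\neq0$. Existence is guaranteed when the two parameter
matrices differ by less than $2$ in spectral norm. The rank count relies on the
data lying exactly in the true subspace, so an extension to noisy data would
have to replace that step.

\end{document}
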